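\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ee}{\mathbb{E}_{\bm\epsilon}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\smod}{\sigma_{\mathrm{model}}}
\newcommand{\strue}{\sigma_{\mathrm{true}}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Power-law learning curves for Gaussian process regression\\ without matrix concentration}
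\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Jin, Banerjee and Mont\'ufar on the generalization error of Gaussian process regression (GPR) with a power-law prior and a power-law target. The proof yields the exact leading term under the original assumptions, for the whole range of noise levels, and with a smaller failure probability. Its only tail bound is Markov's inequality. In place of matrix concentration we use a crude lower bound on the regularized sample covariance, which is read off from a product of random contractions. The same argument gives the asymptotics of the marginal likelihood and of the error of kernel ridge regression (KRR).
\end{abstract}

\section{Introduction}

The learning curve of a Gaussian process (GP) model records how its prediction error falls as the number $n$ of observations grows. Suppose that the eigenvalues of the prior covariance decay like $p^{-\alpha}$ and the coefficients of the target in the eigenbasis like $p^{-\beta}$. The main theorem of \citet[Theorem 9]{jin} says that, with high probability over the inputs, the Bayesian generalization error agrees up to a factor $1+o(1)$ with an explicit deterministic quantity. At constant noise this quantity has order $n^{\max\{1-\alpha,\,1-2\beta\}/\alpha}$. Our purpose is to prove this theorem by elementary means. We first describe the existing approaches and then say what is different here.

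\paragraph{Learning curves under power laws}
The exponent for a correctly specified prior goes back to \citet{sollich}. Exponents for KRR were obtained by \citet{bordelon} and \citet{cui} from statistical physics calculations or Gaussian design models. \citet{jin} assume only a growth bound on the eigenfunctions. They truncate the kernel at several scales, expand matrix inverses in Neumann series, and estimate the terms with the matrix Bernstein inequality \citep{tropp}. Their five theorems rest on 28 auxiliary lemmas and corollaries, and \citet{li23} report that the argument has a gap. We use none of those lemmas.

\paragraph{Operator methods for kernel ridge regression}
The standard analysis of KRR compares the sample and population covariances in operator norm \citep{caponnetto,fischer}. The version closest to ours is that of \citet{hsu}, who derive upper bounds on the risk from matrix and vector tail inequalities. We take three devices from that work: the whitening of the features, the expansion about the population ridge solution, and the use of the Frobenius norm in the variance. Matching upper and lower rates were proved by \citet{li23}, using operator concentration together with embedding theorems and, for the variance, H\"older continuity of the kernel. \citet{li24} obtain the mean squared error of a large class of spectral algorithms up to a factor $1+o_{\mathbb P}(1)$, when the eigenfunctions are bounded on average. \citet{misiakiewicz} prove finer deterministic equivalents by random matrix methods, under concentration hypotheses on the features.

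\paragraph{Elementary analyses}
\citet{mourtada} avoid matrix concentration by means of exchangeability and operator convexity. Their result is an upper bound in expectation, for targets in the reproducing kernel Hilbert space, and it does not identify the leading term. They also note that upper bounds on the risk need only one-sided control of the sample covariance, of the kind studied by \citet{oliveira}.

\paragraph{Products of contractions}
Our substitute for matrix concentration combines two known facts. The first is that a product of independent random projections decays geometrically in mean square, as in the randomized Kaczmarz method \citep{strohmer}. The second is the noncommutative union bound of \citet[Lemma 2]{sen}: a vector that is almost fixed by each projection is almost fixed by their product. Inequalities of this type relate products of projections to spectral gaps in quantum many-body theory \citep{anshu}. We need both facts for positive contractions, and we prove them in that form.

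\paragraph{Contributions}
\begin{itemize}[leftmargin=*]
\item We prove the main theorem of \citet{jin} in full (Theorem~\ref{thm:G}). The simplification comes from observing that even the exact leading term needs only a \emph{one-sided} bound on the sample covariance, and that this bound may be \emph{off by a factor $\log n$}. Such a bound has a proof of a few lines (Lemma~\ref{lem:lower}). The remaining random quantities are two plain averages in Hilbert spaces. There is no truncation of the kernel, no Neumann series, and no appeal to a concentration or embedding theorem.
\item The conclusion is somewhat stronger than the original. The relative error is polynomially small, and the failure probability is smaller (Remark~\ref{rem:range}).
\item The same lemmas give the companion results on the marginal likelihood and the excess mean squared error (Theorems~\ref{thm:F} and~\ref{thm:M}). Targets outside the span of the eigenfunctions need no separate treatment. Two secondary statements of \citet{jin} require a correction in part of their range (Remarks~\ref{rem:mu0} and~\ref{rem:saturation}).
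\end{itemize}

\section{GP regression and its error measures}

We observe $D_n=\{(x_i,y_i)\}_{i=1}^n$ with $y_i=f(x_i)+\epsilon_i$. The inputs $x_i$ are i.i.d.\ with law $\rho$ on $\Omega$. The noise variables $\epsilon_i$ are i.i.d.\ $\cN(0,\strue^2)$ and independent of the inputs. Write $\by$, $\bm\epsilon$ and $f(\bx)$ for the corresponding vectors in $\mathbb R^n$. The model has prior $\mathcal{GP}(0,k)$ and noise variance $\smod^2$. With $K_n=(k(x_i,x_j))_{i,j}$ and $K_{\bx x}=(k(x_i,x))_i$, the posterior mean and variance at $x$ are \citep[Chapter 2]{rasmussen}
\begin{equation}\label{eq:posterior}
\begin{aligned}
\bar m(x)&=K_{\bx x}^T(K_n+\smod^2I_n)^{-1}\by,\\
\bar k(x,x)&=k(x,x)-K_{\bx x}^T(K_n+\smod^2I_n)^{-1}K_{\bx x}.
\end{aligned}
\end{equation}
Below, $\E_x$ averages over a new input $x\sim\rho$, and $\Ee$ averages over the noise with the inputs fixed.

\begin{definition}[Error measures]
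The Bayesian generalization error, the excess mean squared error and the normalized stochastic complexity (SC) are, respectively,
\begin{align*}
G(D_n)&=\E_x\,\mathrm{KL}\big(\cN(f(x),\strue^2)\,\big\|\,\cN(\bar m(x),\smod^2+\bar k(x,x))\big),\\
M(D_n)&=\E_x(\bar m(x)-f(x))^2,\\
F^0(D_n)&=-\log\frac{\cN(\by\mid 0,K_n+\smod^2I_n)}{\cN(\by\mid f(\bx),\strue^2I_n)}.
\end{align*}
\end{definition}

The second argument of the divergence is the Bayesian predictive distribution, and the numerator in $F^0$ is the marginal likelihood. So these are the quantities studied by \citet{jin}. They reach $G$ through the increments of $F^0$, whereas we evaluate it directly.

\begin{proposition}[Closed forms]\label{prop:closed}
Let $\smod^2=\strue^2=\sigma^2$, $h(x)=\bar k(x,x)/\sigma^2$ and $P=I_n+K_n/\sigma^2$. Then
\begin{align}
2G(D_n)&=\E_x\Big[\log(1+h)-\frac{h}{1+h}+\frac{(\bar m-f)^2}{\sigma^2(1+h)}\Big],\label{eq:Gclosed}\\
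2\,\Ee F^0(D_n)&=\log\det P-\tr(I_n-P^{-1})+\sigma^{-2}f(\bx)^TP^{-1}f(\bx).\label{eq:Fclosed}
\end{align}
\end{proposition}

The computation is recorded in Appendix~\ref{app:formulas}.

\section{Asymptotic analysis under power-law assumptions}

As in \citet{jin}, the kernel has a Mercer expansion $k(x,x')=\sum_{p\ge1}\lambda_p\phi_p(x)\phi_p(x')$, where $\lambda_1\ge\lambda_2\ge\dots>0$ and the $\phi_p$ are orthonormal in $L^2(\Omega,\rho)$. The target is $f=\sum_{p\ge0}\mu_p\phi_p\in L^2(\Omega,\rho)$. Here $\mu_0\ge0$, and $\phi_0$ is a unit vector orthogonal to the other $\phi_p$, which is omitted if $\mu_0=0$. Put $\Lambda=\diag(0,\lambda_1,\lambda_2,\dots)$ and $\bm\mu=(\mu_0,\mu_1,\dots)^T$. The following hypotheses are those of the original theorem, and they are in force throughout.

\begin{assumption}[Eigenvalues]\label{as:alpha}
$\lambda_p=\Theta(p^{-\alpha})$ for some $\alpha>1$.
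\end{assumption}

\begin{assumption}[Target coefficients]\label{as:beta}
For some $\beta>1/2$ we have $|\mu_p|=O(p^{-\beta})$. Moreover $|\mu_{p_i}|=\Theta(p_i^{-\beta})$ along a sequence $1\le p_1<p_2<\cdots$ with bounded gaps.
\end{assumption}

\begin{assumption}[Eigenfunctions]\label{as:tau}
$\phi_0$ is bounded, and $\|\phi_p\|_\infty\le C_\phi p^\tau$ for $p\ge1$, where $0\le\tau<\frac{\alpha-1}2$.
\end{assumption}

\begin{assumption}[Model noise]\label{as:t}
$\smod^2=\Theta(n^t)$, where $1-\frac{\alpha}{1+2\tau}<t<1$.
\end{assumption}

Define
\[
\nu=\frac{\smod^2}{n},\qquad N=\nu^{-1/\alpha}=\Theta(n^{\frac{1-t}{\alpha}}),\qquad \gamma=1-\frac{(1+2\tau)(1-t)}{\alpha}.
\]
Thus $\nu$ is the ridge parameter, and $N$ is roughly the number of eigenvalues above it. Assumption~\ref{as:t} says that $N\to\infty$ and that $N^{1+2\tau}/n=\Theta(n^{-\gamma})$ with $\gamma>0$. The deterministic variance and bias terms are
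\[
\cV_n=\tr(I+\Lambda/\nu)^{-1}\Lambda-\|\Lambda^{1/2}(I+\Lambda/\nu)^{-1}\|_F^2,\qquad
\cB_n=\|(I+\Lambda/\nu)^{-1}\bm\mu\|_2^2 .
\]
We call a pair $(q,\eta)$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
q\ge0,\qquad 0<\eta<\gamma/2,\qquad\text{and either }\ \beta>1+\tau\ \text{ or }\ q+2\eta<\gamma.
\end{equation}
All statements are for sufficiently large $n$, and probabilities refer to the inputs. The bounds implied by $O$, $o$ and $\Theta$ are deterministic.

\subsection{The normalized stochastic complexity}

\begin{theorem}[Normalized SC]\label{thm:F}
Let $\smod^2=\strue^2=\sigma^2$ and $0\le q<\frac\gamma2\min\{1,\frac{2\beta-1}{\alpha}\}$. With probability at least $1-n^{-q}$,
\[
\Ee F^0(D_n)=\tfrac{1+o(1)}2\Big[\log\det(I+\tfrac n{\sigma^2}\Lambda)-\tr\big(I-(I+\tfrac n{\sigma^2}\Lambda)^{-1}\big)+\tfrac n{\sigma^2}\bm\mu^T(I+\tfrac n{\sigma^2}\Lambda)^{-1}\bm\mu\Big].
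\]
This is $\Theta\big(n^{(1-t)\max\{\frac1\alpha,\,1+\frac{1-2\beta}\alpha\}}\big)$ if $\mu_0=0$, and $\frac n{2\sigma^2}(\mu_0^2+o(1))$ if $\mu_0>0$.
\end{theorem}

The proof is in Appendix~\ref{app:F}. The case $t=0$ contains Theorems 7 and 8 of \citet{jin}, whose hypotheses both imply $q<\frac\gamma2\min\{1,\frac{2\beta-1}{2\alpha}\}$.

\subsection{The Bayesian generalization error}

We now come to the main theorem. Its proof does not use Theorem~\ref{thm:F}.

\begin{theorem}[Bayesian generalization error]\label{thm:G}
Let $\smod^2=\strue^2=\sigma^2$ and let $(q,\eta)$ be admissible. With probability at least $1-n^{-q}$,
\[
\Ee G(D_n)=\frac{1+O(n^{-\eta})}{2\sigma^2}\,(\cV_n+\cB_n).
\]
This is $\frac1{\sigma^2}\Theta\big(n^{\max\{\frac{(1-\alpha)(1-t)}\alpha,\,\frac{(1-2\beta)(1-t)}\alpha\}}\big)$ if $\mu_0=0$, and $\frac1{2\sigma^2}(\mu_0^2+o(1))$ if $\mu_0>0$.
\end{theorem}

The full proof is in Appendix~\ref{app:G}. Here is its outline.

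\begin{proof}[Proof sketch of Theorem~\ref{thm:G}]
Let $z(x)$ be the feature vector with coordinates $(\frac{\lambda_p}{\lambda_p+\nu})^{1/2}\phi_p(x)$. Let $S$ and $\hat S$ be its population and sample second moments, and put $A=I-S+\hat S$.
\begin{itemize}[leftmargin=*]
\item \textbf{Algebraic step:} The posterior is an explicit function of $A^{-1}$. It departs from its population version only through two centered averages: $\hat S-S$, and a vector $\xi$ that pairs $z$ with the population residual (Lemma~\ref{lem:formulas}).
\item \textbf{Contraction step:} For $u$ of order $\log n$, write $uA=B_1+\dots+B_n$ with one term for each input. The product $(I-B_n)\cdots(I-B_1)$ shrinks vectors by a factor $e^{-u}$ in mean square. But it would hardly move a vector on which $uA$ is small. Comparing the two gives $\|A^{-1}\|=O(\log n)$ (Lemma~\ref{lem:lower}).
\item \textbf{Averaging step:} By a moment computation, the two averages are polynomially small relative to the main terms, in Frobenius and Euclidean norm respectively (Corollary~\ref{cor:event}). The factors $\log n$ are therefore harmless.\qedhere
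\end{itemize}
\end{proof}

\begin{remark}[Comparison with the original statement]\label{rem:range}
Theorem 9 of \citet{jin} is the case $\mu_0=0$, with $o(1)$ in place of $O(n^{-\eta})$ and with
\[
0\le q<\frac{[\alpha-(1+2\tau)(1-t)](2\beta-1)}{4\alpha^2}=\gamma\,\frac{2\beta-1}{4\alpha}.
\]
Every such $q$ belongs to an admissible pair. If $\beta>1+\tau$, then every $q\ge0$ does. If $\beta\le1+\tau$, then $2\beta-1\le1+2\tau<\alpha$, so the display forces $q<\gamma/4$, whereas \eqref{eq:admissible} allows every $q<\gamma$.
\end{remark}

\begin{remark}[The case $\mu_0>0$]\label{rem:mu0}
Theorem 11 of \citet{jin} gives the error as $\frac{\mu_0^2}{2\sigma^2}+o(1)$. For $t\ge0$ this follows from Theorem~\ref{thm:G}. For $t<0$ the $o(1)$ must in general be divided by $\sigma^2$, as above. Indeed, take $\beta$ so close to $1/2$ that $r=\frac{(2\beta-1)(1-t)}\alpha<\min\{\frac\gamma2,-t\}$. Lemma~\ref{lem:sums} gives $\cB_n-\mu_0^2=\Theta(n^{-r})$. Theorem~\ref{thm:G}, with $\eta>r$ and a small $q>0$, then shows that $\Ee G(D_n)-\frac{\mu_0^2}{2\sigma^2}$ is at least of order $n^{-t-r}\to\infty$.
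\end{remark}

\subsection{The excess mean squared error}

The posterior mean is the KRR estimator with regularization parameter $\nu$, so the next result also describes KRR.

\begin{theorem}[Excess mean squared error]\label{thm:M}
Let $(q,\eta)$ be admissible, and let $\strue\ge0$ depend on $n$ in any way. With probability at least $1-n^{-q}$,
\[
\Ee M(D_n)=(1+O(n^{-\eta}))\Big(\frac{\strue^2}{\smod^2}\cV_n+\cB_n\Big).
\]
The first summand is $\strue^2\,\Theta(n^{\frac{1-\alpha-t}\alpha})$. The second is $\mu_0^2+\Theta\big(n^{(1-t)\max\{\frac{1-2\beta}\alpha,\,-2\}}\big)$, with an extra factor $\log n$ inside the $\Theta$ when $\beta=\alpha+\frac12$.
\end{theorem}

The proof is in Appendix~\ref{app:M}.

\begin{remark}[Saturation]\label{rem:saturation}
The displayed formula is that of Theorem 12 of \citet{jin}. For $\mu_0>0$ it gives $\mu_0^2+o(1)$ whenever the first summand tends to zero, for example when $\strue$ is bounded or equals $\smod$. The order $n^{(1-2\beta)(1-t)/\alpha}$ stated there for the bias is correct for $\beta<\alpha+\frac12$. For larger $\beta$ it must be replaced by the order above. This is the familiar saturation of KRR \citep[see][]{li23}. It does not affect Theorem~\ref{thm:G}, where $\cV_n$ dominates in that range.
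\end{remark}

\section{Conclusion}

The exact leading terms of the power-law learning curves of GPR follow from a logarithmic bound on one inverse operator and from moment bounds for two averages. The power laws enter only through the deterministic estimates of Lemma~\ref{lem:sums}. The method needs the whitened features to have squared norm much smaller than $n$. It therefore says nothing about the nearly interpolating regime beyond Assumption~\ref{as:t}, and it would be interesting to know whether products of contractions are useful there too.

\appendix
\section*{Appendix}

We write $\|\cdot\|$ for the norm of $\ell^2$ and for the operator norm, and $\|\cdot\|_F$ for the Frobenius (Hilbert--Schmidt) norm. For functions, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the norms of $L^2(\Omega,\rho)$ and $L^\infty(\Omega,\rho)$.

\section{Exact formulas for the posterior}\label{app:formulas}

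\begin{proof}[Proof of Proposition~\ref{prop:closed}]
Equation \eqref{eq:Gclosed} is the formula for the divergence between $\cN(f,\sigma^2)$ and $\cN(\bar m,\sigma^2(1+h))$. For \eqref{eq:Fclosed}, write out the two densities to get
$2F^0(D_n)=\log\det P+\sigma^{-2}(\by^TP^{-1}\by-\bm\epsilon^T\bm\epsilon)$. Then substitute $\by=f(\bx)+\bm\epsilon$ and average over $\bm\epsilon$.
\end{proof}

Put $s_p=\lambda_p/(\lambda_p+\nu)$ for $p\ge1$ and $s_0=0$. Define
\[
z(x)=(\sqrt{s_p}\,\phi_p(x))_{p\ge1},\qquad w=(\sqrt{s_p}\,\mu_p)_{p\ge1},\qquad g=f-z^Tw=\sum_{p\ge0}(1-s_p)\mu_p\phi_p .
\]
Here $z(x)\in\ell^2$ because $\alpha-2\tau>1$. The deterministic function $g$ is the residual of the population ridge solution. By orthonormality,
\[
S:=\E_x[zz^T]=\diag(s_p)_{p\ge1},\qquad \E_x[gz]=(I-S)w .
\]
Since $(1+\lambda_p/\nu)^{-1}=1-s_p$ and $\lambda_p(1-s_p)=\nu s_p$, we have
\begin{equation}\label{eq:VB}
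\cV_n=\sum_{p\ge1}\lambda_p(1-s_p)s_p=\nu\tr S^2,\qquad \cB_n=\|g\|_2^2 .
\end{equation}
Let $Z:\ell^2\to\mathbb R^n$ have rows $z_i^T=z(x_i)^T$, and set
\[
\hat S=\tfrac1nZ^TZ,\qquad \Delta=\hat S-S,\qquad A=I+\Delta,\qquad \xi=\tfrac1n\sum_{i=1}^ng(x_i)z_i-\E_x[gz].
\]
The operator $A$ is always invertible, since $A\succeq I-S\succeq(1-s_1)I$.

\begin{lemma}\label{lem:formulas}
We have
\[
\bar m-f=-g+z^TA^{-1}\xi+\tfrac1nz^TA^{-1}Z^T\bm\epsilon,\qquad \bar k(x,x)=\nu\,z(x)^TA^{-1}z(x).
\]
\end{lemma}

\begin{proof}
Let $H=(I-S)^{-1}$, so that $k(x,x')=\nu z(x)^THz(x')$ and $A=H^{-1}+\hat S$. The matrix $P=I_n+K_n/\smod^2=I_n+\frac1nZHZ^T$ satisfies $Z^TP=AHZ^T$, that is,
\begin{equation}\label{eq:push}
HZ^TP^{-1}=A^{-1}Z^T .
\end{equation}
Hence \eqref{eq:posterior} becomes $\bar m=\frac1nz^TA^{-1}Z^T\by$ and $\bar k(x,x)=\nu z^T(I-A^{-1}\hat S)Hz=\nu z^TA^{-1}z$. Finally, $f=z^Tw+g$ gives
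\begin{equation}\label{eq:Zf}
\tfrac1nZ^Tf(\bx)=\hat Sw+(I-S)w+\xi=Aw+\xi .
\end{equation}
Substituting $\by=f(\bx)+\bm\epsilon$ in the formula for $\bar m$ finishes the proof.
\end{proof}

\section{Auxiliary lemmas}

The first lemma collects the deterministic estimates. Let $L=\sum_{p\ge1}s_p\|\phi_p\|_\infty^2$, so that $\|z(x)\|^2\le L$. For $R\ge1$ let $g_R=\sum_{0\le p\le R}(1-s_p)\mu_p\phi_p$.

\begin{lemma}\label{lem:sums}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $\tr S=\Theta(N)$, $\tr S^2=\Theta(N)$, and $L=O(N^{1+2\tau})=O(n^{1-\gamma})$.
\item For $j=1,2$ we have $\sum_{p\ge1}(1-s_p)^j\mu_p^2=\Theta(N^{\max\{1-2\beta,\,-j\alpha\}})$, with an extra factor $\log N$ if $2\beta-1=j\alpha$. In particular, $N^{1-2\beta}=O(\|g\|_2^2)$.
\item $\|g_R\|_\infty=O(R^{1/2+\tau})\|g\|_2$. If $\beta>1+\tau$, then $\|g\|_\infty=O(N^{1/2+\tau})\|g\|_2$.
\end{enumerate}
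\end{lemma}

\begin{proof}
Uniformly in $p\ge1$, we have $s_p=\Theta(\min\{1,N/p\}^\alpha)$ and $1-s_p=\Theta(\min\{1,p/N\}^\alpha)$. Part (a) follows by splitting each sum at $p=N$ and using $\alpha-2\tau>1$. In Assumption~\ref{as:beta} we have $p_i=\Theta(i)$. So the sum in (b) is bounded above and below by constant multiples of
\[
N^{-j\alpha}\sum_{i\le N}i^{j\alpha-2\beta}+\sum_{i>N}i^{-2\beta},
\]
which has the stated order. The first claim in (c) is the Cauchy--Schwarz inequality. If $\beta>1+\tau$, then also $\|g-g_N\|_\infty=O(\sum_{p>N}p^{\tau-\beta})=O(N^{1/2+\tau}N^{1/2-\beta})$, and (b) gives the second claim.
\end{proof}

The next lemma takes the place of matrix concentration.

\begin{lemma}\label{lem:lower}
If $0<u\le n/(1+L)$, then $\|A^{-1}\|\le4u+2$ with probability at least $1-4e^{-u}\tr S$.
\end{lemma}

\begin{proof}
The operators $B_i=\frac un(I-S+z_iz_i^T)$ are independent and satisfy
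\[
0\preceq B_i\preceq I,\qquad \E B_i=\tfrac unI,\qquad B_1+\dots+B_n=uA .
\]
Let $Q_0=I$ and $Q_i=(I-B_i)Q_{i-1}$. Since $(I-B_i)^2\preceq I-B_i$, every fixed Hilbert--Schmidt operator $W$ satisfies $\E\|W(I-B_i)\|_F^2\le(1-\frac un)\|W\|_F^2$. Integrating out $B_1,\dots,B_n$ in turn gives $\E\|S^{1/2}Q_n\|_F^2\le e^{-u}\tr S$. By Markov's inequality, $\|S^{1/2}Q_n\|_F\le\frac12$ with the stated probability.

For $0\preceq B\preceq I$ and any vectors $d$ and $v$,
\[
\|(I-B)d+Bv\|^2=d^T(I-B)d+v^TBv-(d-v)^TB(I-B)(d-v)\le\|d\|^2+v^TBv .
\]
Apply this to $v-Q_iv=(I-B_i)(v-Q_{i-1}v)+B_iv$ for $i=1,\dots,n$. The result is $\|v-Q_nv\|^2\le u\,v^TAv$. So on the event above, every $v$ satisfies
\[
v^TSv\le2\|S^{1/2}Q_nv\|^2+2\|v-Q_nv\|^2\le\tfrac12\|v\|^2+2u\,v^TAv .
\]
Adding $v^T(I-S)v\le v^TAv$ yields $\|v\|^2\le(4u+2)\,v^TAv$.
\end{proof}

For the two averages we use a crude form of the inequality of \citet{rosenthal}, with the usual proof for even moments. The case $m=1$ is Chebyshev's inequality.

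\begin{lemma}\label{lem:moment}
Let $Y_1,\dots,Y_n$ be i.i.d.\ in a separable Hilbert space, and let $m\ge1$ be an integer. Suppose that $n\E\|Y_1\|^j\le a^j$ for $j=2,\dots,2m$. Then for every $\delta>0$,
\[
\mathbb P\Big(\big\|\textstyle\sum_i(Y_i-\E Y_i)\big\|>\delta\Big)\le(4ma/\delta)^{2m}.
\]
\end{lemma}

\begin{proof}
Put $X_i=Y_i-\E Y_i$, so that $n\E\|X_1\|^j\le(2a)^j$ for the same $j$. Expand
\[
\E\big\|\textstyle\sum_iX_i\big\|^{2m}=\displaystyle\sum_{i_1,\dots,i_{2m}}\E\,\langle X_{i_1},X_{i_2}\rangle\cdots\langle X_{i_{2m-1}},X_{i_{2m}}\rangle,
\]
and group the terms by the partition of $\{1,\dots,2m\}$ that records which indices coincide. A partition with a singleton block contributes zero. Any other partition, with block sizes $j_1,\dots,j_r$, contributes at most $\prod_ln\E\|X_1\|^{j_l}\le(2a)^{2m}$. There are at most $(2m)^{2m}$ partitions. Now apply Markov's inequality.
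\end{proof}

\begin{corollary}\label{cor:event}
Let $(q,\eta)$ be admissible. Put $b=4(q+1)\log n+2$ and $\delta=n^{-\eta}/b^2$. Then the event
\[
\cE=\big\{\,\|A^{-1}\|\le b,\quad\|\Delta\|_F\le\delta\|S\|_F,\quad\|\xi\|\le\delta\|g\|_2\,\big\}
\]
has probability $1-o(n^{-q})$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:sums}(a), Lemma~\ref{lem:lower} applies with $u=(q+1)\log n$. So the first inequality fails with probability $O(Nn^{-q-1})=o(n^{-q})$.

For the other two we use Lemma~\ref{lem:moment}, with $a$ a large constant multiple of $n^{-\gamma/2}$ and $m$ the least positive integer such that $m(\gamma-2\eta)>q$. Its bound is then $O((b^4n^{2\eta-\gamma})^m)=o(n^{-q})$. To verify its hypothesis, it is enough to check that $n\E\|Y_1\|^2\le a^2$ and, if $m>1$, that $\|Y_1\|\le a$.

For $Y_i=z_iz_i^T/(n\|S\|_F)$, Lemma~\ref{lem:sums}(a) gives
\[
n\E\|Y_1\|_F^2\le\frac{L\tr S}{n\tr S^2}=O(n^{-\gamma}),\qquad\|Y_1\|_F\le\frac L{n\|S\|_F}=O(n^{-\gamma}).
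\]
For $Y_i=g(x_i)z_i/(n\|g\|_2)$ we have $n\E\|Y_1\|^2\le L/n=O(n^{-\gamma})$. If $m>1$, then \eqref{eq:admissible} forces $\beta>1+\tau$, and Lemma~\ref{lem:sums}(c) gives $\|Y_1\|=O(\sqrt L\,N^{1/2+\tau}/n)=O(n^{-\gamma})$.
\end{proof}

\section{Proofs of the theorems}

On $\cE$ we have $\delta\le1\le b$ and $b^2\delta=n^{-\eta}$. We use repeatedly that $I-A^{-1}=A^{-1}\Delta=\Delta A^{-1}$. Appendix~\ref{app:G} can be read without Appendix~\ref{app:F}.

\subsection{Proof for the normalized stochastic complexity}\label{app:F}

\begin{proof}[Proof of Theorem~\ref{thm:F}]
Determinants on $\ell^2$ are Fredholm determinants; note that $H-I$ and $A-I$ are of trace class. The bracket in the theorem equals $U+J/\nu$, where
\[
U=\log\det H-\tr S,\qquad J=\sum_{p\ge0}(1-s_p)\mu_p^2=\|g\|_2^2+w^T(I-S)w .
\]
Since $-\log(1-s)-s\ge s^2/2$, we have, for a constant $C$,
\[
\tfrac12\tr S^2\le U\le\sum_{p\ge1}\log\big(1+C(N/p)^\alpha\big)\le N\int_0^\infty\log(1+Cr^{-\alpha})\,dr .
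\]
So $U=\Theta(N)$. Together with $1/\nu=N^\alpha$ and Lemma~\ref{lem:sums}(b) for $j=1$, this gives the stated size of the bracket in both cases.

Since $q<\gamma$, there is an admissible pair $(q,\eta)$. We compare \eqref{eq:Fclosed} with $U+J/\nu$ on the corresponding event $\cE$.

We begin with the first two terms of \eqref{eq:Fclosed}. We have $\det P=\det(I+H\hat S)=\det H\det A$. By \eqref{eq:push}, $I_n-P^{-1}=\frac1nZA^{-1}Z^T$, and the trace of this matrix is $\tr\hat S-\tr(A^{-1}\Delta\hat S)$. Hence
\[
\log\det P-\tr(I_n-P^{-1})-U=(\log\det A-\tr\Delta)+\tr(A^{-1}\Delta\hat S).
\]
Each eigenvalue $\theta$ of $\Delta$ satisfies $0\le\theta-\log(1+\theta)\le\theta^2/(1+\theta)\le b\theta^2$. So the right side is at most $b\|\Delta\|_F(\|\Delta\|_F+\|\hat S\|_F)\le3b\delta\tr S^2=o(U)$ in absolute value.

For the last term of \eqref{eq:Fclosed}, write $\|\psi\|_{\bx}^2=\frac1n\sum_i\psi(x_i)^2$. Expanding $f=g+z^Tw$ gives $\|f\|_{\bx}^2=\|g\|_{\bx}^2+2w^T\xi+w^TAw+w^T(I-S)w$. By \eqref{eq:Zf},
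\[
\tfrac1nf(\bx)^TP^{-1}f(\bx)=\|f\|_{\bx}^2-(Aw+\xi)^TA^{-1}(Aw+\xi)=J+(\|g\|_{\bx}^2-\|g\|_2^2)-\xi^TA^{-1}\xi .
\]
Here $0\le\xi^TA^{-1}\xi\le b\delta^2\|g\|_2^2$ and $\|g\|_2^2\le J$. It thus remains to show that $\|g\|_{\bx}=(1+o(1))\|g\|_2$ with probability $1-o(n^{-q})$.

For a bounded function $\psi\ne0$,
\[
\E(\|\psi\|_{\bx}-\|\psi\|_2)^2\le\mathrm{Var}(\|\psi\|_{\bx}^2)/\|\psi\|_2^2\le\|\psi\|_\infty^2/n .
\]
Apply this to $\psi=g_R$, and note that $\E\|g-g_R\|_{\bx}^2=\|g-g_R\|_2^2=O(R^{1-2\beta})$. The triangle inequality and Lemma~\ref{lem:sums}(b),(c) give
\[
\E(\|g\|_{\bx}-\|g\|_2)^2\le\frac{3\|g_R\|_\infty^2}n+6\|g-g_R\|_2^2=O\Big(\frac{R^{1+2\tau}}n+\Big(\frac RN\Big)^{1-2\beta}\Big)\|g\|_2^2 .
\]
Take $R=Nn^{\gamma/(2\alpha)}$. Since $1+2\tau<\alpha$, the right side is $O(n^{-q_0})\|g\|_2^2$ with $q_0=\frac\gamma2\min\{1,\frac{2\beta-1}\alpha\}>q$. By Markov's inequality, $\big|\|g\|_{\bx}-\|g\|_2\big|\le\|g\|_2/\log n$ outside an event of probability $O(n^{-q_0}\log^2n)=o(n^{-q})$.
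\end{proof}

\subsection{Proof for the Bayesian generalization error}\label{app:G}

\begin{lemma}\label{lem:mse}
On $\cE$, the ratio of $\Ee M(D_n)$ to $\|g\|_2^2+\frac{\strue^2}n\tr S^2$ differs from $1$ by at most $3n^{-\eta}$.
\end{lemma}

\begin{proof}
The noise is centered with covariance $\strue^2I_n$, so Lemma~\ref{lem:formulas} gives
\[
\Ee M(D_n)=\|g-z^TA^{-1}\xi\|_2^2+\tfrac{\strue^2}n\tr(SA^{-1}\hat SA^{-1}).
\]
In the first term, $\|z^TA^{-1}\xi\|_2=\|S^{1/2}A^{-1}\xi\|\le b\delta\|g\|_2$. So this term differs from $\|g\|_2^2$ by at most $(2b\delta+b^2\delta^2)\|g\|_2^2\le3n^{-\eta}\|g\|_2^2$. For the second term, the operator
\[
A^{-1}\hat SA^{-1}-S=A^{-1}\Delta(I-S)A^{-1}-S\Delta A^{-1}
\]
has Frobenius norm at most $2b^2\delta\|S\|_F$. By the Cauchy--Schwarz inequality, the trace differs from $\tr S^2$ by at most $2n^{-\eta}\tr S^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:G}]
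Work on $\cE$, and note that $b^2L/n=O(n^{-\eta})$. By Lemma~\ref{lem:formulas},
\[
0\le h(x)=\tfrac1nz(x)^TA^{-1}z(x)\le\tfrac bn\|z(x)\|^2\le\tfrac{bL}n .
\]
Hence $1/(1+h)=1+O(n^{-\eta})$ uniformly in $x$. Moreover $0\le\log(1+h)-\frac h{1+h}\le h^2$, and by \eqref{eq:VB} and Lemma~\ref{lem:sums}(a),
\[
\sigma^2\,\E_xh^2\le\tfrac{b^2L}n\,\nu\tr S=O(n^{-\eta})\,\cV_n .
\]
Now \eqref{eq:Gclosed}, Lemma~\ref{lem:mse} and \eqref{eq:VB} give
\[
2\sigma^2\,\Ee G(D_n)=(1+O(n^{-\eta}))\,\Ee M(D_n)+O(n^{-\eta})\,\cV_n=(1+O(n^{-\eta}))(\cV_n+\cB_n).
\]
Finally, $\cV_n=\nu\tr S^2=\Theta(N^{1-\alpha})$. By Lemma~\ref{lem:sums}(b), $\cB_n-\mu_0^2$ is $\Theta(N^{1-2\beta})$ if $2\beta-1<2\alpha$, and is $O(N^{-2\alpha}\log N)=o(\cV_n)$ otherwise. In both cases $\cV_n+\cB_n=\mu_0^2+\Theta(N^{\max\{1-\alpha,\,1-2\beta\}})$. Substituting $N=\Theta(n^{(1-t)/\alpha})$ gives the stated orders.
\end{proof}

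\subsection{Proof for the excess mean squared error}\label{app:M}

\begin{proof}[Proof of Theorem~\ref{thm:M}]
By \eqref{eq:VB}, the quantity in Lemma~\ref{lem:mse} equals $\cB_n+(\strue^2/\smod^2)\cV_n$. The formula therefore holds on $\cE$, whose probability is bounded in Corollary~\ref{cor:event}. The orders of the two summands are given by Lemma~\ref{lem:sums}(a) and by Lemma~\ref{lem:sums}(b) with $j=2$.
\end{proof}

\end{document}
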